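\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathscr A}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\begin{document}

\title{On the Regret in an Ergodic Two-Sided\\ Singular Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional diffusion is harvested at a unit price and replenished at a higher unit cost. The long-term average value $\lambda_0$ need not be attained by reflection at two fixed barriers. We ask how far a single, possibly randomized, policy must then fall behind $\lambda_0T$. Assume a sign condition at the origin, and that the supremum of the reward rates of reflection policies is positive and finite. We show that the optimal regret has the order of an explicit concave function $F(T)$, as does the second term of the Abelian limit at discount rate $1/T$, whenever $F$ is unbounded. For a class of models with heavy-tailed speed measure and no optimal barriers, the best constant in front of $F$ is at most $e/(e-1)$, and this bound is attained. In that class the constant equals $\gamma^{-\gamma}$ when $F$ is regularly varying with index $\gamma$. For driftless geometric Brownian motion with Cobb--Douglas reward, whose value had been reported to be infinite, we compute the finite value and prove an integral test: a nondecreasing function $g$ bounds the regret of some policy up to an additive constant if and only if $\int^\infty e^{-g/K}<\infty$, with $K$ explicit.

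\medskip\noindent{\bf Key Words.} Ergodic singular control, regret, Abelian limit, Ces\`aro limit, unknown horizon, integral test.

\medskip\noindent{\bf MR Subject Classification.} 93E20, 60J60, 60H30.
\end{abstract}

\section{Introduction}\label{sect:intro}

In reversible investment, in harvesting with restocking, and in dividend problems with capital injection, a controller buys at a unit cost $c_2$ and sells at a lower unit price $c_1$. \citet{KXYZ} studied the long-term average version of this problem for a diffusion on $[0,\infty)$ with drift $\mu$ and running reward $h$. They assume, among other things, that $h+c_1\mu$ is negative at infinity. They prove that reflection at two fixed barriers is optimal, and that the normalized discounted and finite-horizon values $rV_r$ and $V_T/T$ converge to the ergodic value $\lambda_0$.

The opposite signs of the two controls have an effect that these limits do not record. Stock held at time $T$ is revenue that has not been collected. A controller who knows the horizon sells it at the last moment. One who does not know the horizon must choose between carrying a large unsold stock and selling too early. When the condition at infinity is dropped, the cost of this choice can grow without bound. This leads to our question. If $J(T)$ is the expected reward of one fixed policy up to time $T$, how slowly can the \emph{regret} $R(T)=\lambda_0T-J(T)$ grow? The model is known to the controller, so no learning is involved.

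The answer is expressed through the function
\[
F(T)=\inf_{0<a<b<\infty}\big\{c_1\bar x(a,b)+T[\lambda_0-\lambda(a,b)]\big\},
\]
where $\bar x(a,b)$ and $\lambda(a,b)$ are the stationary mean and the reward rate under reflection in $[a,b]$. We first assume only that $h(0)+c_2\mu(0)\le0$ and $0<\sup\lambda(a,b)<\infty$, and we allow randomized policies with integrable injections. Then bounded regret is possible exactly when $F$ is bounded. Otherwise the infimum $\kappa$ of $\limsup R(T)/F(T)$ over all policies is positive and finite, and $\lambda_0/r-V_r$ is of order $F(1/r)$ (Theorem \ref{thm:order}).

We obtain sharp constants under the additional Assumption \ref{ass:tail}. It holds, for instance, if $\mu\ge0$, $h+c_1\mu$ increases to infinity, and $\infty$ is a natural boundary. In this class $\lambda_0/r-V_r\sim F(1/r)$ and $\kappa\le e/(e-1)$, and the bound is attained. If $F$ is regularly varying with index $\gamma$, then $\kappa=\gamma^{-\gamma}$ whatever the coefficients and the prices are. For $\gamma<1$ we also have $\lambda_0T-V_T=o(F(T))$ (Theorem \ref{thm:sharp}). Thus the Abelian and Ces\`aro limits differ at second order, and it is the Abelian one that governs the regret.

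The most precise result concerns driftless geometric Brownian motion with $h(y)=y^p$, $0<p<1$. Proposition 6.6 in the arXiv version of \citet{KXYZ} states that $\lambda_0=\infty$ in this model. The value is in fact finite; see Remark \ref{rem:error}. For an explicit $K>0$, Theorem \ref{thm:gbm} gives
\[
V_T=\lambda_0T+O(1),\qquad V_r=\frac{\lambda_0}{r}-K\log\frac1r+O(1),
\]
and it determines all nondecreasing regret bounds up to an additive constant. For example, $K\log T+(K+\e)\log\log T+O(1)$ can be achieved for every $\e>0$, but not for $\e=0$.

Optimal barriers for ergodic singular control have been obtained by \citet{Kara}, \citet{Alva}, \citet{AH}, \citet{LLZ} and \citet{CMO}, among others, under hypotheses ensuring that such barriers exist. The closest work without this restriction is \citet{Saar}. For one-sided harvesting with no running reward, he shows that the value is the supremum of the barrier yields and that the Abelian limit holds, even if the supremum is not attained. He also gives an example in which a time-dependent barrier is optimal. Those results concern the leading term. The second term is classical for finite Markov decision processes, where it is the finite bias of \citet{Black}. We know of no earlier determination of an unbounded optimal regret in singular control with a known model.

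Some of our ideas come from online optimization. The function $F$ has the form of the offline cost in the multislope ski rental problem, with $c_1\bar x$ as the purchase price and $\lambda_0-\lambda(a,b)$ as the rent. The ratio $e/(e-1)$ for ski rental is due to \citet{KMMO}. Its multislope version is due to \citet{LPR}, who also review the doubling argument that we use in Section \ref{sect:order}. Constant-factor losses from an unknown horizon occur in prediction with expert advice; see \citet{LS} and \citet{HLPR}. Our integral test has the form of the Kraft inequality underlying \citet{Elias} and \citet{BY}. The main task here is to show that no control of the diffusion, however nonstationary, can beat the trade-off described by $F$. We do this with supersolutions for ergodic problems in which the stock bears a carrying charge. Comparing two of them gives an inequality that holds for every policy on every time interval (Lemma \ref{lem:local}).

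The paper proceeds as follows. Section \ref{sect:form} states the problem and the results, and Section \ref{sect:prelim} constructs the supersolutions. Section \ref{sect:order} finds the order of the regret. The second-order limits are treated in Section \ref{sect:limits} and the constant $\kappa$ in Section \ref{sect:const}. Section \ref{sect:gbm} contains two case studies for geometric Brownian motion.

\section{Formulation and Main Results}\label{sect:form}

Let $\mu,\sigma,h$ be continuous on $[0,\infty)$ with $h\ge0$. On $(0,\infty)$, let $\mu$ and $\sigma$ be locally Lipschitz and $\sigma>0$. Fix $0<c_1<c_2$, and put $\delta=c_2-c_1$ and $\pi_i=h+c_i\mu$ for $i=1,2$. The controlled state satisfies
\begin{equation}\label{e:sde}
\mathrm dX(t)=\mu(X(t))\d t+\sigma(X(t))\d W(t)+\mathrm d\xi(t)-\mathrm d\eta(t),\qquad X(0-)=x\ge0.
\end{equation}
A policy $\varphi\in\A_x$ consists of a filtered probability space with a Brownian motion $W$, adapted nondecreasing c\`adl\`ag processes $\xi,\eta$ with $\xi(0-)=\eta(0-)=0$, and a nonnegative solution $X$ of \eqref{e:sde} for all times. We require $\E\xi(T)<\infty$ for every $T$. The filtration may be larger than that of $W$, so policies may be randomized. Set
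\[
J(T)=\E\bigg[\int_0^Th(X(t))\d t+c_1\eta(T)-c_2\xi(T)\bigg],\qquad \lambda_0=\sup_{\varphi\in\A_x}\liminf_{T\to\infty}\frac{J(T)}T,
\]
\[
V_T(x)=\sup_{\varphi\in\A_x}J(T),\qquad V_r(x)=\sup_{\varphi\in\A_x}\int_0^\infty re^{-rt}J(t)\d t.
\]
If $\E\xi(T)$ grows polynomially, the last integral is the usual expected discounted reward, by Tonelli's theorem. The regret of a policy is $R(T)=\lambda_0T-J(T)$.

The scale density, speed density and generator are
\[
s(y)=\exp\bigg\{-\int_1^y\frac{2\mu}{\sigma^2}\bigg\},\qquad m=\frac1{\sigma^2s},\qquad \LL f=\frac12\sigma^2f''+\mu f'=\frac1{2m}\Big(\frac{f'}s\Big)'.
\]
For $0<a<b<\infty$ let $M[a,b]=\int_a^bm$. Let $\nu_{a,b}$ be the law with density $m/M[a,b]$ on $[a,b]$, and let $\bar x(a,b)$ be its mean. Reflection in $[a,b]$ has invariant law $\nu_{a,b}$, and its reward rate $\lambda(a,b)$ is given by
\begin{equation}\label{e:lab}
\begin{aligned}
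\lambda(a,b)M[a,b]&=\int_a^bhm+\frac{c_1}{2s(b)}-\frac{c_2}{2s(a)}\\
&=\int_a^b\pi_1m-\frac{\delta}{2s(a)}=\int_a^b\pi_2m-\frac\delta{2s(b)};
\end{aligned}
\end{equation}
see Section 3 of \citet{KXYZ}. The last two forms follow from $(1/s)'=2\mu m$.

\begin{assumption}\label{ass:basic}
We have $\pi_2(0)\le0$, and $\lambda_*:=\sup_{0<a<b<\infty}\lambda(a,b)$ belongs to $(0,\infty)$.
\end{assumption}

This is Assumption 3.2 of \citet{KXYZ}, with its condition at infinity replaced by finiteness of $\lambda_*$. Define
\begin{equation}\label{e:F}
F(T)=\inf_{0<a<b<\infty}\big\{c_1\bar x(a,b)+T[\lambda_*-\lambda(a,b)]\big\},\qquad T\ge0.
\end{equation}
The function $F$ is continuous, concave and nondecreasing, with $F(0)=0$ and $F(T)=o(T)$ as $T\to\infty$. It is bounded if $\lambda_*$ is attained. When it is unbounded, put
\[
\kappa=\inf_{\varphi\in\A_x}\limsup_{T\to\infty}\frac{R(T)}{F(T)}.
\]

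\begin{theorem}\label{thm:order}
Let Assumption \ref{ass:basic} hold and let $x\ge0$.
\begin{itemize}
\item[(i)] We have $\lambda_0=\lambda_*$, and $V_T(x)\le\lambda_0T+c_2x$ for all $T$.
\item[(ii)] For all sufficiently small $r>0$,
\[
F(1/r)-c_2x\le\frac{\lambda_0}r-V_r(x)\le\frac{c_2}{c_1}F(1/r).
\]
\item[(iii)] If $F$ is unbounded, then $1\le\kappa\le4c_2/c_1$.
\item[(iv)] Some policy has bounded regret if and only if $F$ is bounded.
\end{itemize}
\end{theorem}

We do not claim that the factor $4c_2/c_1$ is best possible. The sharp constants need the following condition.

\begin{assumption}\label{ass:tail}
\begin{itemize}
\item[(i)] $\sup_{y\ge1}s(y)<\infty$ and $\int_1^\infty(1+|\pi_1|)m<\infty$.
\item[(ii)] $\int_1^\infty y\,m(y)\d y=\infty$.
\item[(iii)] No pair $0<a<b<\infty$ attains $\lambda_*$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{ass:basic} and \ref{ass:tail} hold and let $x\ge0$. Then $F$ is unbounded, and the following statements are true.
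\begin{itemize}
\item[(i)] $\lambda_0/r-V_r(x)\sim F(1/r)$ as $r\downarrow0$.
\item[(ii)] $\kappa\le e/(e-1)$. Equality holds for driftless geometric Brownian motion with a suitable increasing, strictly concave $h$.
\item[(iii)] Suppose that $F$ is regularly varying with index $\gamma\in[0,1]$, that is, $F(tT)/F(T)\to t^\gamma$ as $T\to\infty$ for all $t>0$. Then $\kappa=\gamma^{-\gamma}$, where $0^0=1$. If moreover $\gamma<1$, then $\lambda_0T-V_T(x)=o(F(T))$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:gbm}
Let $\mu=0$, $\sigma(y)=\sigma_0y$ and $h(y)=y^p$, where $\sigma_0>0$ and $0<p<1$. Let $x\ge0$, and put
\begin{equation}\label{e:aK}
a_*=\bigg(\frac{2p}{(1-p)(c_2-c_1)\sigma_0^2}\bigg)^{1/(1-p)},\qquad K=\frac{c_1a_*}{1-p}.
\end{equation}
\begin{itemize}
\item[(i)] We have $\lambda_0=a_*^p$. Moreover, $V_T(x)=\lambda_0T+O(1)$ as $T\to\infty$, and $V_r(x)=\lambda_0/r-K\log(1/r)+O(1)$ as $r\downarrow0$.
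\item[(ii)] Let $g:[0,\infty)\to\mathbb R$ be nondecreasing. There is a policy with $\sup_{T\ge0}[R(T)-g(T)]<\infty$ if and only if
\[
\int_0^\infty e^{-g(t)/K}\d t<\infty.
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm:order} is proved in Section \ref{sect:order} and Theorem \ref{thm:gbm} in Section \ref{sect:cobb}. Theorem \ref{thm:sharp} combines Lemma \ref{lem:FG} with Propositions \ref{prop:limits}, \ref{prop:upper}, \ref{prop:lower} and \ref{prop:extremal}.

\begin{rem}\label{rem:ass}
We comment on the three parts of Assumption \ref{ass:tail}.

Under (i), formula \eqref{e:lab} gives $\lambda(a,b)<0$ whenever $a$ exceeds some $a_1$. Also $\lambda(a,b)\le\int\pi_1\d\nu_{a,b}$, which is bounded over $a\le a_1$. Hence (i) implies $\lambda_*<\infty$. Conversely, suppose that $\lambda_*<\infty$, that $\mu\ge0$ near infinity, and that $\pi_1\to\infty$. Then (i) holds, since $s$ is eventually nonincreasing and divergence of the integral would give $\lambda(1,b)\to\infty$.

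Given (i), condition (ii) holds if $\infty$ is a natural boundary, because then $\int_1^\infty(\int_1^ys)\,m(y)\d y=\infty$.

Condition (iii) holds if $\pi_1$ is nondecreasing. In that case \eqref{e:lab} gives $\lambda(a,b)<\pi_1(b)$, so that
\[
\partial_b\lambda(a,b)=\frac{m(b)}{M[a,b]}\,[\pi_1(b)-\lambda(a,b)]>0.
\]
\end{rem}

\begin{rem}
\citet{KXYZ} require $\E\xi(T)$ to grow at most polynomially. Apart from the switching policies used for Theorem \ref{thm:order} (iii) and (iv), all policies constructed below satisfy $\E\xi(T)=O(1+T)$. All other statements therefore hold in that smaller class as well. Randomization is used only in the constructions for Theorem \ref{thm:order} and for the bound $e/(e-1)$.
\end{rem}

\section{Preliminary Results}\label{sect:prelim}

Assumption \ref{ass:basic} is in force in Sections \ref{sect:prelim}--\ref{sect:const}. The letter $C$ denotes finite constants that may change from line to line. Choose $a_0>0$ such that $\pi_2\le\lambda_*/2$ on $[0,a_0]$. Then
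\begin{equation}\label{e:near0}
\lambda_*-\lambda(a,b)\ge\tfrac12\lambda_*\,\nu_{a,b}(0,a_0].
\end{equation}
This is trivial if $a\ge a_0$, and it follows at once from \eqref{e:lab} if $b\le a_0$. If $a<a_0<b$, it follows from
\[
[\lambda_*-\lambda(a,b)]M[a,b]=\int_a^{a_0}(\lambda_*-\pi_2)m+[\lambda_*-\lambda(a_0,b)]M[a_0,b].
\]

Choose $\tau_0>0$ such that $F(\tau)/\tau\le\lambda_*/2$ for $\tau\ge\tau_0$, and put
\[
w_\tau(y)=\lambda_*+\frac{c_1y-F(\tau)}\tau\quad(\tau_0\le\tau<\infty),\qquad w_\infty(y)=\lambda_*.
\]
Thus $w_\tau\ge\lambda_*/2$. Call a locally Lipschitz function $k$ on $[0,\infty)$ \emph{$\tau$-feasible} if it vanishes on $[0,a_0]$ and satisfies
\begin{equation}\label{e:feas}
0\le k\le\frac\delta{2s},\qquad k'\ge(\pi_2-w_\tau)m\quad\text{a.e.\ on }(0,\infty).
\end{equation}

\begin{lemma}\label{lem:k}
For $\tau\in[\tau_0,\infty]$, let $k_\tau=0$ on $[0,a_0]$ and
\[
k_\tau(y)=\max_{a_0\le a\le y}\int_a^y(\pi_2-w_\tau)m,\qquad y\ge a_0.
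\]
Then $k_\tau$ is $\tau$-feasible.
\end{lemma}

\begin{proof}
On $[a_0,\infty)$, the function $k_\tau$ is a primitive of $(\pi_2-w_\tau)m$ minus the running minimum of that primitive. It is therefore nonnegative and locally Lipschitz, and it satisfies the differential inequality there. On $(0,a_0)$ the inequality holds because $\pi_2\le w_\tau$. For $a<y$, \eqref{e:lab} and \eqref{e:F} give
\[
\int_a^y(\pi_2-w_\tau)m-\frac\delta{2s(y)}=M[a,y]\big[\lambda(a,y)-w_\tau(\bar x(a,y))\big]\le0.
\]
Hence $k_\tau\le\delta/(2s)$.
\end{proof}

\begin{lemma}\label{lem:ver}
For every policy, $J(t)$ and $\E X(t)$ are locally bounded. If $k$ is $\tau$-feasible and $u(y)=\int_0^y(c_2-2sk)$, then $c_1y\le u(y)\le c_2y$, and the function
\[
\Gamma(t)=u(x)+\int_0^t\E w_\tau(X(t'))\d t'-J(t)-\E u(X(t))
\]
is nonnegative and nondecreasing.
\end{lemma}

\begin{proof}
The derivative $u'$ is locally Lipschitz, takes values in $[c_1,c_2]$, and equals $c_2$ near $0$. Moreover $\LL u+h=\pi_2-k'/m\le w_\tau$ a.e. Since $\sigma>0$ on $(0,\infty)$, we can choose a version of $u''$ for which this inequality holds everywhere on $[0,\infty)$. It\^o's formula is valid for functions with an absolutely continuous derivative \citep[Section IV.7]{Protter}. With $Z(t)=\int_0^th(X)+c_1\eta(t)-c_2\xi(t)$, it gives
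\begin{equation}\label{e:ito}
u(X(t))+Z(t)+A(t)=u(x)+\int_0^tw_\tau(X(t'))\d t'+N(t).
\end{equation}
Here $N=\int u'(X)\sigma(X)\d W$ is a continuous local martingale. The process $A$ is nonnegative and nondecreasing, because $\LL u+h\le w_\tau$ and $c_1\le u'\le c_2$. For $t\le T$,
\[
N(t)\ge-u(x)-\int_0^Tw_\tau(X(t'))\d t'-c_2\xi(T).
\]

First take $\tau=\infty$ and $k=k_\infty$. The right-hand side is integrable, so $N$ is a supermartingale by Fatou's lemma. By \eqref{e:ito}, each of $c_1X(t)$, $\int_0^th(X)$ and $c_1\eta(t)$ then has mean at most $c_2x+\lambda_*t+c_2\E\xi(t)$. This proves the first assertion.

It follows that the lower bound on $N$ is integrable for every $\tau$ and $k$. Hence $N$ is always a supermartingale, and $\Gamma(t)=\E[A(t)-N(t)]$ has the stated properties.
\end{proof}

Write $u_\infty$ and $I$ for the functions $u$ and $\Gamma$ obtained from $\tau=\infty$ and $k=k_\infty$. Put $Y(t)=c_1\E X(t)$. Then $I$ is nonnegative and nondecreasing, and
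\begin{equation}\label{e:YI}
Y(t)+I(t)\le\lambda_*t-J(t)+c_2x.
\end{equation}
One may think of $Y$ as the value of the unsold stock, and of $I$ as the loss that can no longer be recovered.

We also need a standard fact about reflection. Suppose that at a deterministic time the state is moved to a random point with law $\nu_{a,b}$, and is then reflected in $[a,b]$. It keeps the law $\nu_{a,b}$. It\^o's formula for primitives of $2s(y)M[y,b]$ and $2s(y)M[a,y]$ shows that $\E\xi$ and $\E\eta$ grow at the constant rates $1/(2s(a)M[a,b])$ and $1/(2s(b)M[a,b])$. Hence $J$ grows at the constant rate $\lambda(a,b)$. The initial jump lowers $J$ by at most $c_2\E(\Delta X)^+\le c_2\bar x(a,b)$. We call this procedure \emph{stationary reflection} in $[a,b]$.

\section{The Order of the Regret}\label{sect:order}

\begin{proof}[Proof of Theorem \ref{thm:order}]
{\em Step 1: the value.} By \eqref{e:YI}, every policy satisfies $J(T)\le\lambda_*T+c_2x$. Stationary reflection from time $0$ gives
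\begin{equation}\label{e:stat}
J(T)\ge\lambda(a,b)T-c_2\bar x(a,b).
\end{equation}
This proves (i). Integrating \eqref{e:stat} against $re^{-rT}$ and optimizing over $(a,b)$ proves the upper bound in (ii).

{\em Step 2: lower bounds.} Let $\tau=1/r\ge\tau_0$. For $k=k_\tau$, the inequality $\Gamma\ge0$ gives
\[
R(t)\ge rF(1/r)\,t+Y(t)-r\int_0^tY(t')\d t'-c_2x.
\]
Integrate against $re^{-rt}$. If $\int_0^\infty e^{-rt}Y(t)\d t<\infty$, the two terms containing $Y$ cancel, and
\begin{equation}\label{e:laplace}
\int_0^\infty re^{-rt}R(t)\d t\ge F(1/r)-c_2x.
\end{equation}
Otherwise the left-hand side is infinite by \eqref{e:YI}. Thus \eqref{e:laplace} holds for every policy. This completes (ii), and shows that bounded regret forces $F$ to be bounded.

If $F$ is unbounded and $R\le\theta F+C$ with $\theta>0$, Jensen's inequality bounds the left-hand side of \eqref{e:laplace} by $\theta F(1/r)+C$. Hence $\theta\ge1$, and so $\kappa\ge1$.

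{\em Step 3: a policy for unbounded $F$.} Let $T_0=0$ and $F(T_n)=2^n$ for $n\ge1$. Choose $(a_n,b_n)$ within $2^{-n}$ of the infimum defining $F(T_n)$. Use stationary reflection in $[a_n,b_n]$ during $[T_{n-1},T_n)$. For $T$ in this interval and $n\ge2$,
\[
R(T)\le\frac{c_2}{c_1}\sum_{j=1}^n(2^j+2^{-j})\le\frac{c_2}{c_1}2^{n+1}\le\frac{4c_2}{c_1}F(T).
\]
This proves (iii).

{\em Step 4: a policy for bounded $F$.} In this case there are pairs $(a_n,b_n)$ and a constant $y_0>a_0$ with
\[
\bar x(a_n,b_n)\le y_0,\qquad\sum_n[\lambda_0-\lambda(a_n,b_n)]<\infty.
\]
Write $\nu_n=\nu_{a_n,b_n}$. We claim that a subsequence of $(\nu_n)$ is uniformly integrable. This is clear unless $b_n\to\infty$, so suppose that $b_n\to\infty$.

By \eqref{e:near0} and Markov's inequality, $\nu_n[a_0,4y_0]\ge1/2$ for large $n$. Hence $M[a_n,b_n]\le2M[a_0,4y_0]$, and $\int_{a_n}^{b_n}y\,m(y)\d y$ is bounded. Since $a_n\le y_0$, we get $\int_{y_0}^\infty y\,m(y)\d y<\infty$. We also have $M[a_n,b_n]\ge M[y_0,y_0+1]$ for large $n$, and the claim follows.

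After passing to a subsequence, we may therefore assume that $\sum_n\mathcal W_1(\nu_n,\nu_{n+1})<\infty$, where $\mathcal W_1$ is the Wasserstein distance. Use stationary reflection in $[a_n,b_n]$ during $[n-1,n)$. At time $n$, move the state by the monotone map that carries $\nu_n$ to $\nu_{n+1}$. Then
\[
R(T)\le c_2y_0+c_2\sum_n\mathcal W_1(\nu_n,\nu_{n+1})+\sum_n[\lambda_0-\lambda(a_n,b_n)]
\]
for all $T$, which proves (iv).
\end{proof}

\section{The Abelian and Ces\`aro Limits at Second Order}\label{sect:limits}

In this section and the next, Assumption \ref{ass:tail} also holds. Put
\[
q(y)=\int_y^\infty(\pi_1-\lambda_0)m,\qquad\rho(a)=\frac\delta{2s(a)}-q(a).
\]
By \eqref{e:lab},
\begin{equation}\label{e:split}
[\lambda_0-\lambda(a,b)]M[a,b]=\rho(a)+q(b).
\end{equation}
Letting $b\to\infty$ shows that $\rho\ge0$.

\begin{lemma}\label{lem:astar}
The function $\rho$ has a smallest zero $a_*>0$. If $\lambda(a_n,b_n)\to\lambda_0$, then $b_n\to\infty$, the sequence $(a_n)$ stays in a compact subset of $(0,\infty)$, and its limit points are zeros of $\rho$.
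\end{lemma}

\begin{proof}
Let $\lambda(a_n,b_n)\to\lambda_0$. By Remark \ref{rem:ass}, $(a_n)$ is bounded above. By \eqref{e:near0}, $\nu_{a_n,b_n}(0,a_0]\to0$. Since $M[a_0,\infty)<\infty$, this forces $\liminf a_n\ge a_0$.

Suppose that $(a_n,b_n)$ has a finite limit point $(a,b)$. If $a<b$, this pair attains $\lambda_0$, contrary to Assumption \ref{ass:tail} (iii). If $a=b$, then $\lambda(a_n,b_n)\to-\infty$ along a subsequence, by \eqref{e:lab}. Hence $b_n\to\infty$, and \eqref{e:split} gives $\rho(a_n)\to0$. In particular $\rho$ has a zero.

If $\rho(a)=0$, then $\lambda(a,n)\to\lambda_0$, so $a\ge a_0$. By continuity there is a smallest zero.
\end{proof}

Write $M_*=M[a_*,\infty)$. For $b>a_*$ and $y\ge a_*$, define
\[
\ell(b)=\lambda_0-\lambda(a_*,b)=\frac{q(b)}{M[a_*,b]},\qquad v(y)=\int_{a_*}^y2sq,\qquad U(b)=\int[c_1y+v(y)]\,\nu_{a_*,b}(\mathrm dy).
\]
We have $\ell>0$, so $q>0$ on $(a_*,\infty)$ and $v$ is increasing. Also $v(y)=o(y)$, since $s$ is bounded at infinity and $q\to0$. Thus $U$ is continuous and strictly increasing, and as $b\to\infty$,
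\begin{equation}\label{e:Ul}
U(b)\sim\frac{c_1}{M_*}\int_{a_*}^by\,m(y)\d y\to\infty,\qquad\ell(b)\sim\frac{q(b)}{M_*}\to0.
\end{equation}
Set
\[
G(T)=\min_{b\ge a_*+1}\{U(b)+T\ell(b)\}.
\]
This function is concave, with $G\ge F$ and $G(T)=o(T)$. Since $\ell$ is positive and continuous, the minimizers tend to infinity with $T$.

\begin{lemma}\label{lem:FG}
As $T\to\infty$, we have $F(T)\to\infty$ and $F(T)\sim G(T)$. If $\pi_1\to\infty$ and $\pi_1(y)/y$ is eventually nonincreasing, then
\begin{equation}\label{e:explicit}
F(T)\sim\frac1{M_*}\int_1^\infty\min\{c_1y,\,T\pi_1^+(y)\}\,m(y)\d y.
\end{equation}
\end{lemma}

\begin{proof}
Choose $(a_T,b_T)$ within $1$ of the infimum in \eqref{e:F}. By \eqref{e:split},
\begin{equation}\label{e:Flow}
F(T)+1\ge\frac1{M[a_T,b_T]}\bigg[c_1\int_{a_T}^{b_T}y\,m(y)\d y+Tq(b_T)+T\rho(a_T)\bigg].
\end{equation}
Since $F(T)=o(T)$, we have $\lambda(a_T,b_T)\to\lambda_0$. Lemma \ref{lem:astar} shows that $b_T\to\infty$, that $a_T$ is bounded, and that $\liminf a_T\ge a_*$. In particular $\limsup M[a_T,b_T]\le M_*$. By \eqref{e:Ul}, the right-hand side of \eqref{e:Flow} is at least $(1-o(1))[U(b_T)+T\ell(b_T)]$. This proves the first two claims.

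Under the additional hypotheses, $q(b)\sim\int_b^\infty\pi_1m$. Beyond some $y_1$, the ratio $\pi_1(y)/y$ is positive and nonincreasing, and it tends to $0$ by Assumption \ref{ass:tail} (i) and (ii). Hence
\[
\min_{b\ge y_1}\bigg\{c_1\int_{y_1}^by\,m(y)\d y+T\int_b^\infty\pi_1m\bigg\}=\int_{y_1}^\infty\min\{c_1y,T\pi_1(y)\}\,m(y)\d y.
\]
As $b\to\infty$, the two terms in braces are asymptotic to $M_*U(b)$ and $M_*T\ell(b)$. The minimizers here and in $G$ tend to infinity with $T$, so this minimum is asymptotic to $M_*G(T)$. Changing the lower limit from $y_1$ to $1$ alters the integral by $O(1)$.
\end{proof}

We now introduce the policies behind all our sharp upper bounds. Let $a_*+1\le b_0\le b_1\le\cdots$ be finite and put $b(t)=b_{\lfloor t\rfloor}$. The \emph{rising barrier policy} moves the state to $a_*$ at time $0$, and then reflects it at $a_*$ and $b(t)$.

\begin{lemma}\label{lem:rising}
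Let $\hat\ell$ be a nonincreasing function with $\hat\ell(t)\ge\ell(b(t))$ for $t>0$. The rising barrier policy satisfies
\begin{align}
R(T)&\le c_2a_*+Y(T)+\int v\d\nu_{a_*,b(T)}+\int_0^T\hat\ell(t)\d t\label{e:rise1}\\
&\le c_2a_*+U(b(T))+\int_0^T\hat\ell(t)\d t.\label{e:rise2}
\end{align}
Moreover $\E\xi(T)\le C(1+T)$, with $C$ independent of $(b_n)$.
\end{lemma}

\begin{proof}
A reflected one-dimensional diffusion preserves stochastic order, since two solutions driven by the same noise coincide after they meet. The law $\nu_{a_*,b}$ is invariant for reflection in $[a_*,b]$, and it increases stochastically with $b$. By induction over the intervals $[n,n+1]$, the law of $X(t)$ is stochastically dominated by $\nu_{a_*,b(t)}$. Therefore
\begin{equation}\label{e:dom}
\E v(X(T))\le\int v\d\nu_{a_*,b(T)},\qquad Y(T)\le c_1\bar x(a_*,b(T)).
\end{equation}

Let $\psi(a_*)=0$ and $\psi'(y)=2s(y)M[a_*,y]$. Then $\psi\ge0$, $\psi'(a_*)=0$ and $\LL\psi=1$. The state is bounded on bounded time intervals, so It\^o's formula gives
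\[
B(t):=\E\int_{(0,t]}\psi'(b(t'))\d\eta(t')=t-\E\psi(X(t))\le t.
\]
Next, the function $u_*(y)=c_1y+v(y)$ satisfies
\[
\LL u_*+h=\lambda_0,\qquad u_*'(a_*)=c_2,\qquad u_*'(b)-c_1=\ell(b)\psi'(b).
\]
The middle identity is the equation $\rho(a_*)=0$. A second use of It\^o's formula gives
\[
R(T)=-J(0)+\E u_*(X(T))-c_1a_*+\int_0^T\ell(b(t))\d B(t).
\]
Here $-J(0)\le c_2a_*$. The function $B$ is continuous and nondecreasing with $B(t)\le t$, and the superlevel sets of $\hat\ell$ are intervals starting at $0$. Hence $\int_0^T\hat\ell\d B\le\int_0^T\hat\ell\d t$. Together with \eqref{e:dom}, this proves \eqref{e:rise1} and \eqref{e:rise2}.

For the last assertion, apply It\^o's formula to a fixed $C^2$ function that has derivative $1$ at $a_*$ and is constant on $[a_*+1,\infty)$.
\end{proof}

\begin{prop}\label{prop:limits}
For small $r>0$, all $T>0$ and all $b\ge a_*+1$,
\begin{gather}
F(1/r)-c_2x\le\frac{\lambda_0}r-V_r(x)\le G(1/r)+c_2a_*,\label{e:abel}\\
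-c_2x\le\lambda_0T-V_T(x)\le(c_1+c_2)a_*+\int v\d\nu_{a_*,b}+T\ell(b).\label{e:cesaro}
\end{gather}
In particular, $\lambda_0/r-V_r(x)\sim F(1/r)$. If $F$ is regularly varying with index $\gamma<1$, then $\lambda_0T-V_T(x)=o(F(T))$.
\end{prop}

\begin{proof}
The lower bounds are part of Theorem \ref{thm:order}. For \eqref{e:abel}, use \eqref{e:rise2} with a constant barrier $b$, integrate against $re^{-rT}$, and minimize over $b$. Lemma \ref{lem:FG} then gives the asymptotic equivalence.

For \eqref{e:cesaro}, use the same policy, but harvest down to $a_*$ at time $T$. This raises $J(T)$ by $Y(T)-c_1a_*$, and \eqref{e:rise1} gives the bound.

For each $\e>0$ we have $\int v\d\nu_{a_*,b}\le\e U(b)+C_\e$, because $v(y)=o(y)$. Thus $\lambda_0T-V_T(x)\le\e G(T/\e)+C_\e$, after enlarging $C_\e$. In the regularly varying case $\e G(T/\e)/F(T)\to\e^{1-\gamma}$. Letting $\e\downarrow0$ proves the last claim.
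\end{proof}

\section{The Optimal Constant}\label{sect:const}

For $\tau>0$, let $\beta(\tau)$ be the largest minimizer in the definition of $G(\tau)$, and write $G'(\tau)=\ell(\beta(\tau))$. This is a supergradient of $G$ at $\tau$. It is therefore nonincreasing, and it equals the derivative of $G$ a.e. For $\tau<\tau'$, minimality gives
\[
U(\beta(\tau'))-U(\beta(\tau))\ge\tau[G'(\tau)-G'(\tau')]\ge0.
\]
Hence $\beta$ is nondecreasing.

\begin{prop}\label{prop:upper}
We have $\kappa\le e/(e-1)$. If $F$ is regularly varying with index $\gamma$, then $\kappa\le\gamma^{-\gamma}$.
\end{prop}

\begin{proof}
For $z>0$, consider the rising barrier policy with $b_n=\beta((n+1)/z)$. In Lemma \ref{lem:rising} we may take $\hat\ell(t)=G'(t/z)$. We have $U(\beta(\tau))=G(\tau)-\tau G'(\tau)$ and $\int_0^TG'(t/z)\d t\le zG(T/z)$. Therefore
\begin{equation}\label{e:Hz}
R(T)\le c_2a_*+H_z(T+1),\qquad H_z(T):=(1+z)G(T/z)-\frac TzG'(T/z).
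\end{equation}

For a.e.\ $z$,
\[
e^zH_z(T)=\frac{\partial}{\partial z}\big[ze^zG(T/z)\big].
\]
Also $zG(T/z)\to0$ as $z\downarrow0$, because $G$ is sublinear. Hence $\int_0^1e^zH_z(T)\d z=eG(T)$. Now draw $z$ at time $0$, independently of $W$, from the density $e^z/(e-1)$ on $(0,1)$. The resulting policy is admissible by the last assertion of Lemma \ref{lem:rising}, and
\[
R(T)\le c_2a_*+\frac e{e-1}G(T+1).
\]
Since $G(T+1)\sim F(T)$, the first claim follows.

If $F$ is regularly varying with index $\gamma$, so is $G$. For $0<\zeta<1$, concavity gives
\[
G((1+\zeta)\tau)-G(\tau)\le\zeta\tau G'(\tau)\le G(\tau)-G((1-\zeta)\tau).
\]
It follows that $\tau G'(\tau)/G(\tau)\to\gamma$. By \eqref{e:Hz}, $\kappa\le z^{-\gamma}(1+z-\gamma)$ for every $z>0$. Take $z=\gamma$ if $\gamma>0$, and let $z\downarrow0$ if $\gamma=0$.
\end{proof}

The matching lower bound rests on a version of \eqref{e:laplace} that is local in time.

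\begin{lemma}\label{lem:local}
There is a constant $C_0$ such that, for every policy, every $\tau\in[\tau_0,\infty)$ and all $0\le t_1\le t_2$,
\begin{equation}\label{e:local}
\tau[I(t_2)-I(t_1)]+\int_{t_1}^{t_2}Y(t)\d t\ge F(\tau)\big[t_2-t_1-C_0Y(t_2)\big].
\end{equation}
\end{lemma}

\begin{proof}
We first check that $k=\max\{k_\tau,k_\infty\}$ is $\tau$-feasible. Only the differential inequality needs proof. On the interval where $c_1y\le F(\tau)$ we have $w_\tau\le w_\infty$, so $k_\tau\ge k_\infty$ and $k=k_\tau$ there. Beyond this interval $w_\tau\ge w_\infty$. There both $k_\tau'$ and $k_\infty'$ are at least $(\pi_2-w_\tau)m$ a.e., and hence so is $k'$.

Since $w_\tau\ge w_\infty-F(\tau)/\tau$ everywhere, the definition of $k_\tau$ gives
\[
0\le k-k_\infty\le\frac{F(\tau)}\tau M[a_0,\infty).
\]
Let $u$ and $\Gamma$ correspond to $k$ as in Lemma \ref{lem:ver}, and put $C_0=2c_1^{-1}M[a_0,\infty)\sup_{y\ge a_0}s(y)$. Then
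\begin{equation}\label{e:close}
0\le\E(u_\infty-u)(X(t))\le C_0\frac{F(\tau)}\tau Y(t).
\end{equation}
Up to an additive constant, $\Gamma(t)$ equals
\[
I(t)-\frac{F(\tau)}\tau t+\frac1\tau\int_0^tY(t')\d t'+\E(u_\infty-u)(X(t)).
\]
Now \eqref{e:local} follows from $\Gamma(t_2)\ge\Gamma(t_1)$ and \eqref{e:close}.
\end{proof}

\begin{prop}\label{prop:lower}
If $F$ is regularly varying with index $\gamma\in[0,1]$, then $\kappa\ge\gamma^{-\gamma}$.
\end{prop}

\begin{proof}
For $\gamma=0$ this is Theorem \ref{thm:order} (iii), so let $\gamma>0$. Consider a policy with $\limsup R/F<\theta<\infty$. By \eqref{e:YI}, $Y+I\le\theta F$ at all large times. In particular, $Y(t)=o(t)$, and $i:=\limsup I/F$ belongs to $[0,\theta]$.

Fix $\zeta>0$ and apply \eqref{e:local} with $t_1=t$, $t_2=(1+\zeta)t$ and $\tau=t/\gamma$. For large $t$ we have $Y\le\theta F(t_2)-I(t)$ on $[t_1,t_2]$. Dividing by $\tau$ gives
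\[
(1+\gamma\zeta)I(t)\le I(t_2)+\gamma\zeta\big[\theta F(t_2)-(1-o(1))F(t/\gamma)\big].
\]
Divide by $F(t)$ and take upper limits:
\[
(1+\gamma\zeta)\,i\le(1+\zeta)^\gamma i+\gamma\zeta\big[\theta(1+\zeta)^\gamma-\gamma^{-\gamma}\big].
\]
Since $(1+\zeta)^\gamma\le1+\gamma\zeta$, the last bracket is nonnegative. Letting $\zeta\downarrow0$ gives $\theta\ge\gamma^{-\gamma}$.
\end{proof}

For $\gamma>0$, the policy with $z=\gamma$ in \eqref{e:Hz} therefore attains $\kappa$. At time $t$ it uses, up to rounding, a barrier that is asymptotically optimal for the discount rate $\gamma/t$.

\begin{example}
Let $\mu=0$, $h(y)=y^p$ and $\sigma(y)=\min\{y,y^\alpha\}$, where $0<p<1$ and $(1+p)/2<\alpha<1$. Then $s=1$, and $m(y)=y^{-2\alpha}$ for $y\ge1$. Since $\int_0^1hm=\infty$, we have $\lambda(a,1)>0$ for small $a$. By Remark \ref{rem:ass}, both assumptions hold. Formula \eqref{e:explicit} shows that $F(T)$ is asymptotic to a positive multiple of $T^\gamma$, where
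\[
\gamma=\frac{2(1-\alpha)}{1-p}.
\]
Thus every regret exponent in $(0,1)$ occurs. For $p=1/2$ and $\alpha=7/8$, the optimal regret is of order $\sqrt T$ and $\kappa=\sqrt2$.
\end{example}

\section{Driftless Geometric Brownian Motion Models}\label{sect:gbm}

Let $\mu=0$ and $\sigma(y)=\sigma_0y$. Then $s=1$, $m(y)=1/(\sigma_0^2y^2)$ and $M[a,\infty)=1/(\sigma_0^2a)$. Suppose that $h$ is concave and strictly increasing, with $h(0)=0$ and $\int_1^\infty h(y)y^{-2}\d y<\infty$. Concavity gives $\int_0^1hm=\infty$, so $\lambda(a,1)>0$ for small $a$. By Remark \ref{rem:ass}, Assumptions \ref{ass:basic} and \ref{ass:tail} hold, and $\lambda(a,b)$ increases with $b$.

\subsection{Case Study: The Cobb--Douglas Reward}\label{sect:cobb}

\begin{proof}[Proof of Theorem \ref{thm:gbm}]
{\em Step 1: the values.} As $b\uparrow\infty$, the rate $\lambda(a,b)$ increases to
\begin{equation}\label{e:lainf}
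\lambda(a,\infty):=\frac{a^p}{1-p}-\frac{\delta\sigma_0^2a}2.
\end{equation}
This function has a negative second derivative. Its maximum is $a_*^p$, attained at the point $a_*$ of \eqref{e:aK}. Hence $\lambda_0=a_*^p$. By \eqref{e:split}, $\sigma_0^2a\rho(a)=\lambda_0-\lambda(a,\infty)$. Thus $a_*$ is the only zero of $\rho$, in agreement with the notation of Section \ref{sect:limits}.

Direct integration gives
\[
\sigma_0^2q(y)=\frac{y^{p-1}}{1-p}-\frac{\lambda_0}y,\qquad\bar x(a,b)=\frac{a\log(b/a)}{1-a/b}.
\]
Hence $v(y)=O(y^p)$ and $\sup_b\int v\d\nu_{a_*,b}<\infty$. Letting $b\to\infty$ in \eqref{e:cesaro} gives $V_T(x)=\lambda_0T+O(1)$. Moreover, for $b\ge a_*+1$,
\begin{equation}\label{e:gbmUl}
U(b)\le c_1a_*\log b+C,\qquad\ell(b)\le Cb^{p-1}.
\end{equation}
The choice $b=T^{1/(1-p)}$ yields $F(T)\le G(T)\le K\log T+C$ for large $T$.

For the reverse bound, use \eqref{e:Flow} and write $(a,b)=(a_T,b_T)$. By Lemma \ref{lem:astar}, $a\to a_*$ and $b\to\infty$. So for large $T$ we have $\sigma_0^2q(b)\ge b^{p-1}$ and $\lambda_0-\lambda(a,\infty)\ge c(a-a_*)^2$, with some $c>0$. Since $1/M[a,b]\ge\sigma_0^2a$,
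\begin{align*}
F(T)&\ge a\big[c_1\log b+Tb^{p-1}\big]+cT(a-a_*)^2-C\\
&\ge\frac{c_1a}{1-p}\log T+cT(a-a_*)^2-C\\
&\ge K\log T-C\,\frac{(\log T)^2}T-C.
\end{align*}
The second line comes from minimizing over $b$, and the third from completing the square. Hence
\begin{equation}\label{e:Flog}
F(T)=K\log T+O(1),\qquad G(T)=K\log T+O(1),
\end{equation}
and \eqref{e:abel} completes the proof of (i).

{\em Step 2: sufficiency of the integral test.} Adding a constant to $g$ changes neither condition in (ii). We may therefore assume that $b_n:=\exp\{g(n)/(c_1a_*)\}\ge a_*+1$ for all $n\ge0$. By \eqref{e:gbmUl}, $U(b_n)\le g(n)+C$ and $\ell(b_n)\le Ce^{-g(n)/K}$. Lemma \ref{lem:rising} with $\hat\ell(t)=Ce^{-g(\lfloor t\rfloor)/K}$ gives
\[
R(T)\le g(T)+C+C\sum_{n\ge0}e^{-g(n)/K}.
\]
Since $g$ is nondecreasing, the series converges when the integral does.

{\em Step 3: necessity.} Suppose that $R-g$ is bounded above. By \eqref{e:YI}, after adding a constant to $g$ we may assume that $Y+I\le g$. For integers $i,j\ge0$, let
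\[
P_{ij}=\{t\ge0:\ \lfloor I(t)\rfloor=i,\ \lfloor g(t)\rfloor=i+j\}.
\]
Both $I$ and $g$ are nondecreasing, and $0\le I\le g$. So these sets are intervals, possibly empty, and they partition $[0,\infty)$. On $P_{ij}$ we have $Y\le j+1$. Let $\omega_{ij}$ be the oscillation of $I$ on $P_{ij}$, with $\omega_{ij}=0$ if $P_{ij}$ is empty. Monotonicity of $I$ gives
\begin{equation}\label{e:osc}
\sum_{j\ge0}\omega_{ij}\le1\qquad\text{for every }i.
\end{equation}

By \eqref{e:Flog}, we can choose $C_1\ge\tau_0$ so that $\tau_j':=C_1e^{j/K}$ satisfies $j+2\le F(\tau_j')\le j+C$ for all $j\ge0$. For $t_1\le t_2$ in $P_{ij}$, Lemma \ref{lem:local} gives
\[
\tau_j'\omega_{ij}+(j+1)(t_2-t_1)\ge(j+2)(t_2-t_1)-C(j+1)^2.
\]
The length of $P_{ij}$ is therefore at most $C_1e^{j/K}\omega_{ij}+C(j+1)^2$. Using \eqref{e:osc}, we conclude that
\[
\int_0^\infty e^{-g(t)/K}\d t\le\sum_{i,j\ge0}e^{-(i+j)/K}|P_{ij}|\le\sum_{i\ge0}e^{-i/K}\bigg[C_1+C\sum_{j\ge0}(j+1)^2e^{-j/K}\bigg]<\infty.\qedhere
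\]
\end{proof}

\begin{rem}\label{rem:error}
The proof of Proposition 6.6 in the arXiv version of \citet{KXYZ} starts the process at a level $a$, reflects it there, and never harvests. The cumulative injection is $a\phi(t)$, where $\phi(t)=\sup_{t'\le t}\{\sigma_0^2t'/2-\sigma_0W(t')\}$. That proof obtains $\E\phi(t)=o(t)$ by treating a truncation level $M$ as independent of $t$. In fact $\E\phi(t)\sim\sigma_0^2t/2$, so the policy earns $a^p/(1-p)-c_2\sigma_0^2a/2$ per unit time. This is less than \eqref{e:lainf} by $c_1\sigma_0^2a/2$. The revenue from harvesting at a distant barrier does not vanish as the barrier recedes, but it is lost if the barrier is removed.
\end{rem}

\subsection{Case Study: A Reward with the Largest Constant}

\begin{prop}\label{prop:extremal}
Let $\mu=0$, $\sigma(y)=\sigma_0y$, $L_n=n!$, and
\[
h(y)=\sqrt y+\sum_{n\ge1}\frac1{L_n^2}\cdot\frac{y}{1+ye^{-L_n}}.
\]
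Then Assumptions \ref{ass:basic} and \ref{ass:tail} hold, and $\kappa=e/(e-1)$.
\end{prop}

\begin{proof}
The function $h$ is increasing, strictly concave and unbounded, with $h(0)=0$. Moreover
\[
\int_1^\infty\frac{h(y)}{y^2}\d y=2+\sum_{n\ge1}\frac{\log(1+e^{L_n})}{L_n^2}<\infty.
\]
So both assumptions hold. By \eqref{e:explicit}, $F(c_1T)\sim c_1a_*\Phi(T)$, where
\[
\Phi(T)=\int_1^\infty\min\Big\{1,\frac{Th(y)}y\Big\}\frac{\mathrm dy}y.
\]
Keeping only the $n$th term of the series gives $\Phi(L_n^2)\ge\log(1+e^{L_n})\ge L_n$.

For an upper bound, we use the subadditivity of $\min\{1,\cdot\}$ together with
\[
\frac1{1+ye^{-L_j}}\le\min\Big\{1,\frac{e^{L_j}}y\Big\},\qquad\int_1^\infty\min\Big\{1,\frac zy\Big\}\frac{\mathrm dy}y\le2\log(1+z)\quad(z\ge0).
\]
These give
\[
\Phi(T)\le4\log(1+T)+\sum_{j\ge1}\Big[L_j\min\{1,TL_j^{-2}\}+2\log(1+TL_j^{-2})\Big].
\]
Put $T=tL_n^2$ and split the sum at $j=n$:
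\begin{align*}
\Phi(tL_n^2)&\le L_n\min\{1,t\}+\sum_{j<n}L_j+(2n+4)\log(1+tL_n^2)+3tL_n^2\sum_{j>n}\frac1{L_j}\\
&\le L_n\big[\min\{1,t\}+\e_n(1+t)\big],
\end{align*}
where $\e_n\to0$ does not depend on $t$. Since $\int_0^\infty e^{-t}\min\{1,t\}\d t=1-1/e$, the times $T_n=c_1L_n^2$ satisfy
\[
\int_0^\infty e^{-t}F(tT_n)\d t\le\Big(1-\frac1e+o(1)\Big)F(T_n).
\]
If a policy has $R\le\theta F+C$, then \eqref{e:laplace} with $r=1/T_n$ now gives $\theta(1-1/e)\ge1$. Hence $\kappa\ge e/(e-1)$, and Proposition \ref{prop:upper} gives equality.
\end{proof}

\end{document}
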